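# Coherence Raises the Temperature of Goal-Conditioned Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A goal-conditioned autoregressive model is incoherent: it chooses each action as though its later actions came from the prior. We ask what the coherent policy, which anticipates its own later actions, achieves in a stochastic environment. When the outcome is decided by many small noisy steps, the answer depends only on the prior probability $x$ of the goal and the share $\theta$ of the variance that is due to the actions. The coherent policy succeeds with limiting probability $x^{1/(1+2\theta)}$, so arbitrarily weak noise lowers its success from $1$ to below the cube root of $x$. The incoherent policy does better: its success tends to $1$ whenever $\theta\ge1/2$. Below this threshold we determine every round of re-training, under a noise condition that cannot be relaxed, and prove a matching inequality for every horizon. These results have one explanation: coherence adds $2\theta$ to the temperature.

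## 1 INTRODUCTION

Conditioning a generative model on a goal turns it into a policy. Karwowski and Douglas (2025) point out that there are two ways to do this:

> *(1) Weight each action by its chance of success when the prior takes over afterwards.*
>
> *(2) Weight each action by its chance of success when the weighted policy itself continues.*

Rule (1) is naive conditioning, and rule (2) defines the *coherent* policy. They treat the gap between the two as a defect, and study re-training as a remedy. For deterministic dynamics they identify re-training with a change of temperature. For stochastic dynamics they show by example that this identification fails.

We ask whether an agent in a stochastic environment would want to follow rule (2).

**Example 1.1 (Icy race).** A skater takes $T$ steps, choosing forward or backward each time. The prior is uniform, and each step is reversed independently with a fixed slip probability. The goal is to finish at least $z\sqrt T$ ahead of the start, where $z$ is chosen so that the prior success probability tends to $0.001$. Our theorems give these success probabilities as $T\to\infty$:

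| Slip probability | Naive, rule (1) | Coherent, rule (2) |
|---|---|---|
| 0 | 1 | 1 |
| 1% | 1 | 0.094 |
| 10% | 1 | 0.048 |
| 25% | 0.032 | 0.010 |

The naive skater's success tends to $1$ exactly when the slip probability is at most $(1-1/\sqrt2)/2\approx14.6\%$.

The coherent skater expects to recover later from a bad step, so the current step seems to matter less, and the skater favours the forward move less strongly. Every later step is chosen in the same way. The naive skater expects no help from the future and pushes harder throughout.

### 1.1 Contributions and outline

After related work in Section 2 and preliminaries in Section 3, we study general environments in which no single step decides the outcome.

- Section 4 solves the coherent policy at every temperature $\delta$. Its value converges to the $L^{1+2\theta/\delta}$ norm of the reward under the prior.
- Section 5 shows that naive conditioning is asymptotically optimal for $\theta\ge1/2$. For $\theta<1/2$, and under a noise condition, $k$ rounds of re-training succeed with limiting probability $x^{(1-2\theta)^k}$. A sharp inequality bounds one round for every policy, reward and horizon.
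- Section 5.1 gives an equivalence between coherence, re-training and temperature under stochastic dynamics.

Section 6 discusses limitations. All proofs are in Appendix A.

## 2 RELATED WORK

**Control as inference** is surveyed by Levine (2018). Incoherence was introduced by Douglas et al. (2024) and formalised by Karwowski and Douglas (2025), from whom we take all the policies studied here. The coherent value iterates the Boltzmann operator, which is not a non-expansion (Asadi and Littman, 2017). Müller and Cayci (2024) prove an exact equivalence between training and temperature for a different method, the natural policy gradient flow.

**Conditioning in stochastic environments** can mistake luck for skill (Paster et al., 2022). The near-optimality results of Brandfonbrener et al. (2022) and Štrupl et al. (2025) concern nearly deterministic dynamics at a given horizon. We keep the noise fixed as the horizon grows, and assume instead that the outcome is decided gradually. Russo (2026) identifies the improvement at one state with a quantity he calls action-influence. Our $\theta$ compares that quantity with its analogue for the whole transition. Štrupl et al. (2022) and Brun and Sun (2026) prove that re-training converges and bound its rate. We find the value of each iterate.

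**Coin flipping.** Naive conditioning is the biased-continuation attack of Haitner and Omri (2011), and re-training is its recursive version (Berman et al., 2018). These works give lower bounds for the better of two players. Haitner and Karidi-Heller (2020) tilt moves in proportion to martingale increments and control the change of measure by relative entropy, a technique we also use.

**Diffusions.** Tempered conditioning corresponds to guidance (Frans et al., 2025), and exact conditioning to a Doob transform (see Guo et al., 2026). Our formal limit calculation uses classical tools: scale functions and the Cole–Hopf substitution. For a nearest-neighbour walk, the threshold $1/2$ is Lamperti's (1960) recurrence criterion. The work lies in justifying the limit, since discrete backward equations with quadratic growth need not converge to their continuous versions (Cheridito and Stadje, 2013). We borrow the use of exponential test functions from that theory (Kobylanski, 2000).

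## 3 PRELIMINARIES

An *environment* is a finite MDP with horizon $T$, initial state $s_0$, transitions $\tau$, a full-support prior $p(a|s)$ and a terminal reward $R(s_T)\in[0,1]$. States record the time. The reward is the probability of optimality, written $e^r$ in control as inference. A goal is *hard* if $R\in\{0,1\}$.

For a policy $\pi$ with trajectory law $P_\pi$, let
$$v^\pi(s)=\mathbb E_\pi[R\mid s],\qquad q^\pi(s,a)=\sum_{s'}\tau(s'|s,a)v^\pi(s'),\qquad J(\pi)=v^\pi(s_0).$$
Thus $v^\pi$ and $q^\pi$ are the exponentials of the soft $V$ and $Q$ functions, and $J$ is the success probability.

**Definition 3.1 (Policies).** The conditioning operator, the Boltzmann policy and the coherent policy at temperature $\delta>0$ are
$$\mathcal G(\pi)\propto\pi\,q^\pi,\qquad p_\delta\propto p\,(q^p)^{1/\delta},\qquad \hat\pi_\delta\propto p\,(q^{\hat\pi_\delta})^{1/\delta}.$$
Where all weights vanish, no reweighting is done. The re-training sequence is $\pi_k=\mathcal G^k(p)$.

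Backward induction determines $\hat\pi_\delta$ uniquely. For a uniform prior, it has zero Boltzmann incoherence $\kappa_\delta$ in the sense of Karwowski and Douglas. Rules (1) and (2) give $\pi_1=p_1$ and $\hat\pi_1$. Reweighting by an increasing function of $q$ cannot lower the mean of $q$, so backward induction also gives
$$v^{\pi_{k+1}}\ge v^{\pi_k}\ge v^p,\qquad v^{\hat\pi_\delta}\ge v^p. \tag{3.1}$$

**Definition 3.2 (Noise).** For $K>1$, an environment is *$K$-noisy* if $\tau(s'|s,a)\le K\tau(s'|s,a')$ for all $s,s',a,a'$.

A *slip environment* with fidelity $\rho\in(0,1)$ has strings of signs as states and a uniform prior on $\{-1,1\}$. Action $a$ appends $a$ with probability $(1+\rho)/2$, and $-a$ otherwise. The reward is arbitrary. Such an environment is $K$-noisy with $K=(1+\rho)/(1-\rho)$.

At a non-terminal state $s$, write $\langle\cdot\rangle$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the mean, inner product and $L^2$ norm under $a\sim p(\cdot|s)$. The effect of an action on a function $u$ of the state is
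$$\partial u(a)=\mathbb E[u(s')\mid s,a]-\mathbb E_p[u(s')\mid s].$$

## 4 THE VALUE OF COHERENCE

We consider a sequence of environments indexed by $n$, and usually omit the index. Their states, actions, priors and horizons may all vary.

**Definition 4.1 (Gradual outcome).** Let $W(s_T)\in[0,1]$ and $h(s)=\mathbb E_p[W\mid s]$, with $h(s_0)\to x>0$. Let $\sigma^2(s)$ be the variance of $h(s')$ under the prior. Let $j(s)$ be the largest value of $|h(s')-h(s)|$ over possible successors. For $\theta\in(0,1]$, the sequence is *$\theta$-gradual for $W$* if, in $P_p$-probability,
$$\max_{t<T}j(s_t)\to0, \tag{G1}$$
$$\sum_{t<T}d(s_t)\to0,\qquad d:=\big|\,\|\partial h\|^2-\theta\sigma^2\big|. \tag{G2}$$

Both conditions concern only the prior. The first says that no step decides much. The second says that actions account for a share $\theta$ of the variance.

If a deterministic environment executes the chosen action with probability $\rho$, and otherwise a fresh draw from the prior, then $d=0$ with $\theta=\rho^2$. This includes all slip environments.

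**Proposition 4.2.** The icy race with fidelity $\rho$ is $\rho^2$-gradual for $R$, and every $x\in(0,1)$ arises from some $z$.

The following calculation is heuristic, but predicts all our limits. Suppose a policy tilts the prior by approximately $1+g(h)\partial h$. Then $h$ has drift $\theta g\sigma^2$ and variance $\sigma^2$ per step. The value of the policy should therefore be $\phi(h)$, where
$$\phi''+2\theta g\phi'=0. \tag{4.1}$$
Naive conditioning has $g(y)=1/y$. Coherence requires $g=\phi'/(\delta\phi)$, which makes $\phi^{1+2\theta/\delta}$ affine.

**Theorem 4.3 (Value of the coherent policy).** Fix $\delta>0$ and put $\gamma=1+2\theta/\delta$. Suppose the sequence is $\theta$-gradual for $R^\gamma$. Suppose also that it is $K$-noisy for some fixed $K$, or that $R\ge\lambda$ for some fixed $\lambda>0$. Then
$$J(\hat\pi_\delta)-\big(\mathbb E_p[R^\gamma]\big)^{1/\gamma}\to0.$$
For a hard goal, $J(\hat\pi_\delta)\to x^{\delta/(\delta+2\theta)}$.

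The second hypothesis cannot be dropped. Without slips, the icy race is $1$-gradual and the coherent policy always succeeds. With slips, its limit at $\delta=1$ is $x^{1/(1+2\rho^2)}<x^{1/3}$. The limits of long horizon and vanishing noise do not commute.

The main obstacle in the proof is that the coherent recursion is not monotone. In a slip environment with $\delta=1$ and $\rho^2>1/3$, improving a bad successor can lower the current value.

For weak noise, gradual goals are the worst case.

**Proposition 4.4.** In every slip environment with $\rho^2\ge1/2$, for every reward and horizon,
$$J(\hat\pi_1)\ge\big(\mathbb E_p[R^{1+2\rho^2}]\big)^{1/(1+2\rho^2)}.$$

## 5 CONDITIONING AND RE-TRAINING

One round of conditioning suffices when the agent controls at least half of the variance. This needs neither a noise condition nor a constant share.

**Theorem 5.1 (Half of the variance suffices).** Let the goals be hard, with $h=v^p$ and $h(s_0)\to x>0$. Suppose that (G1) holds and that
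$$\sum_{t<T}\big(\tfrac12\sigma^2-\|\partial h\|^2\big)_+(s_t)\to0$$
in $P_p$-probability. Then $J(\pi_1)\to1$. In particular, this holds for every sequence that is $\theta$-gradual for $R$ with $\theta\ge1/2$.

Stronger noise limits what a round can achieve. The next result involves no limit and no assumption of gradualness.

**Theorem 5.2 (Sharp bound on one round).** Let an environment be $K$-noisy with $K<3+2\sqrt2$. Put $\rho=(K-1)/(K+1)$, so that $\rho^2<1/2$. For every policy $\pi$ and state $s$,
$$v^{\mathcal G(\pi)}(s)\le v^\pi(s)^{1-2\rho^2}.$$
Consequently $J(\pi_k)\le J(p)^{(1-2\rho^2)^k}$.

**Theorem 5.3 (The re-training trajectory).** Let $R\in\{\lambda,1\}$ for a fixed $\lambda\in[0,1)$. Suppose the sequence is $\theta$-gradual for $R$ with $\theta<1/2$. If $\lambda=0$, suppose also that it is $K$-noisy for a fixed $K<3+2\sqrt2$. Then, for every fixed $k$,
$$J(\pi_k)\to\Psi^{\circ k}(x),\qquad \Psi(y)=\lambda+(1-\lambda)\frac{y^{1-2\theta}-\lambda^{1-2\theta}}{1-\lambda^{1-2\theta}}.$$
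For a hard goal, $J(\pi_k)\to x^{(1-2\theta)^k}$.

The icy race therefore attains the bound of Theorem 5.2 in the limit, for every $x$, $k$ and admissible $K$. For $K\ge3+2\sqrt2$, Theorem 5.1 rules out any bound below $1$ in terms of $K$ and $J(p)$.

The restriction on $K$ in Theorem 5.3 is also sharp. Attach to every failing terminal state an icy race with $\rho^2=1/2$, whose prior success probability tends to zero slowly enough, and pad the other branches. Gradualness is preserved, because the added races have vanishing total variance. Yet Theorem 5.1 applied to those races gives $J(\pi_1)\to1$.

In slip environments, gradualness characterises the extremal goals.

**Proposition 5.4.** Consider slip environments with a fixed $\rho^2<1/2$, hard goals and $J(p)\to x>0$. Then $J(\pi_1)\to x^{1-2\rho^2}$ if and only if (G1) holds for $R$.

### 5.1 Equivalence and corollaries

The policies themselves, and not only their values, lie on a single curve. Let $T_\eta$ be the first time that $h(s_t)\le\eta$, or $T$ if there is none. Write $\nu\sim\nu'$ if, for every $\eta\in(0,1)$, the total variation distance between the trajectory laws stopped at $T_\eta$ tends to zero.

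**Theorem 5.5 (Coherence, re-training and temperature).** Let the goals be hard, and let the sequence be $\theta$-gradual for $R$ and $K$-noisy for a fixed $K$. For every $\delta>0$,
$$\hat\pi_\delta\sim p_{\delta+2\theta}.$$
If also $\theta<1/2$ and $K<3+2\sqrt2$, then for every $k\ge1$,
$$\pi_k\sim\hat\pi_{\delta_k}\sim p_{\delta_k+2\theta},\qquad \delta_k=\frac{2\theta(1-2\theta)^k}{1-(1-2\theta)^k}.$$

Here the temperature acts on the prior's $Q$ function. In the deterministic equivalence of Karwowski and Douglas it acts on the reward, which has no effect on a hard goal.

Below the threshold, the naive policy thus behaves like a coherent one, at temperature $\delta_1=1-2\theta$. Making it coherent at temperature $1$ only weakens it.

**Corollary 5.6 (Incoherence helps).** Assume the first hypotheses of Theorem 5.5, with $x<1$. If $\theta\ge1/2$, then $\lim J(\pi_1)>\lim J(\hat\pi_\delta)$ for every $\delta>0$. If $\theta<1/2$ and $K<3+2\sqrt2$, this holds exactly when $\delta>1-2\theta$.

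## 6 DISCUSSION

**Incoherence as a diagnostic.** Karwowski and Douglas suggest monitoring incoherence during training and regularising towards coherence. By Corollary 5.6, removing incoherence at a fixed temperature can lose almost all of a policy's success probability when $x$ is small. They also connect agreement between rules (1) and (2) with the effective horizon of Laidlaw et al. (2023). In the icy race, acting greedily on the prior's $Q$ function is optimal, yet the two rules perform very differently.

**Limitations and future work.** The limit theorems give no rates, and keep $k$, $\delta$ and the noise fixed as the environment grows. They assume exact conditioning and terminal rewards. Theorem 5.3 covers only two-valued rewards. We do not know the limit laws when large steps persist, or when the share of variance varies along a trajectory.

## A PROOFS

### A.1 A comparison lemma

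This subsection assumes only (G1). For a policy $\nu$, write $L=\nu/p$ for its density and
$$\Delta^\nu u(s)=\mathbb E_\nu[u(s')\mid s]-u(s)=\Delta^pu(s)+\langle L-1,\partial u\rangle$$
for the drift of $u$. Since $h$ is a $P_p$-martingale in $[0,1]$,
$$|\partial h|\le j,\qquad\|\partial h\|\le\sigma\le j\le1,\qquad \mathbb E_p\sum_t\sigma^2(s_t)\le1.$$

**Local estimates.** An estimate holds *locally* if, for each $\eta\in(0,1)$, it holds at all non-terminal states with $h>\eta$ and $j\le j_0$, for some $j_0\in(0,\eta/2]$. The threshold $j_0$, the positive constants $c,C$ and the constants in $O(\cdot)$ may depend on $\eta$ and on fixed parameters. They never depend on $n$ or the state. All successors of such a state have $h\ge\eta/2$.

For smooth $f$, with derivatives evaluated at $h(s)$, Taylor's theorem gives locally
$$\|\partial f(h)-f'\partial h\|=O(j\sigma), \tag{A.1}$$
$$\Delta^\nu f(h)=f'\langle L-1,\partial h\rangle+\tfrac12f''\sigma^2+O\big(j\sigma^2+j\sigma\|L-1\|\big). \tag{A.2}$$

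**Negligible errors.** A function $\chi\ge0$ on states is *negligible* if $\sum_{t<T_\eta}\chi(s_t)\to0$ in $P_p$-probability for every $\eta$. By (G1), $j\sigma^2$ is negligible, and so is anything locally bounded by a multiple of a negligible function. If $r^2$ is negligible, then so is $\sigma r$, by Cauchy–Schwarz.

Given $\eta$ and a negligible $\chi$, choose $\epsilon_n\to0$ so slowly that
$$P_p\Big(\max_tj(s_t)>\epsilon_n\ \text{ or }\sum_{t<T_\eta}\chi(s_t)>\epsilon_n\Big)\to0.$$
The *cut-off* $\zeta$ is the first $t$ at which $t=T_\eta$, or $j(s_t)>\epsilon_n$, or $\sum_{i\le t}\chi(s_i)>\epsilon_n$. For large $n$, local estimates apply before $\zeta$. Moreover, $\sum_{t<\zeta}\chi\le\epsilon_n$ and $P_p(\zeta<T_\eta)\to0$.

**Change of measure.** Let $\nu,\nu'$ have densities $L,L'$, with $L'\ge c$ before a stopping time $\zeta$. The chain rule and the chi-squared bound on relative entropy give, for the laws stopped at $\zeta$,
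$$\mathrm{KL}(P_\nu\|P_{\nu'})\le c^{-1}\,\mathbb E_\nu\sum_{t<\zeta}\|L-L'\|^2. \tag{A.3}$$
Any event $A$ determined by time $\zeta$ satisfies $P_\nu(A)\log(1/P_{\nu'}(A))\le\mathrm{KL}+\log2$. So if the right side of (A.3) is bounded, $P_{\nu'}(A)\to0$ implies $P_\nu(A)\to0$.

For a function $D$ on states, let $w^2(s)$ be the variance of $D(s')$ under the prior. We say that $D$ *vanishes* if $w^2$ is negligible and $\max_{t\le T_\eta}|D(s_t)|\to0$ in $P_p$-probability for every $\eta$. This implies $D(s_0)\to0$.

**Lemma A.1 (Comparison).** Let $|D|\le1$, let $\chi$ be negligible, and suppose that a policy $\nu$ satisfies locally
$$L\ge c,\qquad\|L-1\|^2\le C(\sigma^2+w^2+\chi),\qquad D\,\Delta^\nu D\ge-C(jw^2+\chi). \tag{A.4}$$

(a) Every cut-off for $\chi$ satisfies $P_\nu(\zeta<T_\eta)\to0$.

(b) Suppose also that $D=0$ at terminal states and that $|D|\le\omega(h)$, for a fixed nondecreasing $\omega$ with $\omega(0+)=0$. Then $D$ vanishes.

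*Proof.* (a) Let $V(s)$ be the variance of $D(s')$ under $\nu$. Locally $V\ge cw^2$. For large $n$, before $\zeta$,
$$\Delta^\nu(D^2)\ge V+2D\,\Delta^\nu D\ge\tfrac12V-C\chi. \tag{A.5}$$
Summing gives $\mathbb E_\nu\sum_{t<\zeta}w^2=O(1)$.

Next apply (A.2) to $f(y)=e^{My}$, using
$$M|\langle L-1,\partial h\rangle|\le\tfrac14M^2\sigma^2+\|L-1\|^2.$$
Choose $M$ so that $M^2/4$ exceeds the second constant in (A.4) by $2$. For large $n$, before $\zeta$, we obtain $\Delta^\nu e^{Mh}\ge\sigma^2-C(w^2+\chi)$. Hence $\mathbb E_\nu\sum_{t<\zeta}\sigma^2=O(1)$.

The right side of (A.3), with $\nu'=p$, is therefore bounded. This proves (a).

(b) Fix $\eta,\xi\in(0,1)$ and let
$$B=\Big\{\max_{t\le T_\eta}D(s_t)^2>\xi\Big\}\cup\Big\{\sum_{t<T_\eta}w^2(s_t)>\xi\Big\}.$$
Take $\eta'<\eta$, with cut-off $\zeta'$. By (A.5) at level $\eta'$,
$$Y_t=D(s_{t\wedge\zeta'})^2+C\sum_{i<t\wedge\zeta'}\chi(s_i)$$
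is a nonnegative $P_\nu$-submartingale, and $\mathbb E_\nu\sum_{t<\zeta'}V\le2\mathbb E_\nu Y_T$. Part (a) and the boundary assumptions give $\mathbb E_\nu Y_T\le\omega(\eta')^2+o(1)$.

Before $\zeta'\wedge T_\eta$ we have $V\ge c(\eta)w^2$ for large $n$, with a constant independent of $\eta'$. Part (a) and the inequalities of Doob and Markov now yield
$$\limsup_nP_\nu(B)\le\big(1+2/c(\eta)\big)\,\omega(\eta')^2/\xi.$$
Letting $\eta'\to0$ shows that $P_\nu(B)\to0$.

It remains to return to the prior. Let $\zeta$ be the cut-off at level $\eta$, and let $\zeta''$ be the earlier of $\zeta$ and the first $t$ with $\sum_{i\le t}w^2(s_i)>1$. By (A.4), $\mathbb E_p\sum_{t<\zeta''}\|L-1\|^2$ is bounded. The event $B\cup\{\zeta<T_\eta\}$ contains $\{\zeta''<T_\eta\}$, so it is determined by time $\zeta''$. Its $P_\nu$-probability tends to zero. By (A.3) with the two policies exchanged, so does its $P_p$-probability. ∎

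### A.2 Proofs for Section 4

**Proof of Proposition 4.2.** Condition (G2) holds with $d=0$. Under the prior, the position $S_t$ is a simple random walk. The central limit theorem gives $x=\Pr(N(0,1)\ge z)$.

The jump $j(s_t)$ is at most the largest atom of a sum of $T-t-1$ fair signs, so it is $O((T-t)^{-1/2})$. Put $m=\lceil T^{1/3}\rceil$. Up to time $T-m$, all jumps are $O(m^{-1/2})$. Later jumps are zero unless $|S_{T-m}-z\sqrt T|\le m$, which has probability $O(m/\sqrt T)$. ∎

**Lemma A.2.** For all sufficiently large integers $\Gamma$, depending only on $K$ and $\delta$, every $K$-noisy environment satisfies $v^{\hat\pi_\delta}(s)^\Gamma\le\mathbb E_p[R^\Gamma\mid s]$.

*Proof.* Put $\beta=1/\delta$ and take $\Gamma\ge K^\beta/(1-1/K)$. The function
$$F(u)=\frac1\Gamma\sum_{i=0}^{\Gamma-1}e^{(i-\beta)u}$$
is convex, with $F(0)=1$ and $F(-\log K)\le1$. Hence $F\le1$ on $[-\log K,0]$ and $F\ge1$ on $[0,\infty)$. For $z\ge1/K$ it follows that
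$$z^\Gamma-1=\Gamma z^\beta(z-1)F(\log z)\ge\Gamma z^\beta(z-1).$$

Let $v,q$ be the coherent values. At a state with $v(s)>0$, put $z_a=q(s,a)/v(s)$. The noise condition gives $z_a\ge1/K$, and coherence gives $\langle z^\beta(z-1)\rangle=0$. Therefore
$$v(s)^\Gamma\le\langle q^\Gamma\rangle\le\mathbb E_p[v(s')^\Gamma\mid s].$$
This also holds when $v(s)=0$. Backward induction completes the proof. ∎

**Proof of Theorem 4.3.** Put $\beta=1/\delta$ and $\phi(y)=y^{1/\gamma}$, so that
$$\tfrac12\phi''=-\beta\theta(\phi')^2/\phi. \tag{A.6}$$
Let $v,q$ be the coherent values and let $D=v-\phi(h)$. We show that $D$ vanishes.

*Boundary conditions.* At terminal states $D=0$. In the $K$-noisy case, Lemma A.2 with $\Gamma\ge\gamma$ gives $|D|\le h^{1/\Gamma}$. If $R\ge\lambda$, then $h\ge\lambda^\gamma$, and we take $\omega$ to be the indicator of $[\lambda^\gamma,1]$.

*Expansion of the policy.* By (3.1), $v\ge v^p\ge h$. So locally $q\in[\eta/2,1]$, and $\hat L=q^\beta/\langle q^\beta\rangle$ is bounded above and away from zero. Since $q=\langle q\rangle+\partial v$, we have $\|\hat L-1\|=O(\|\partial v\|)$. Thus
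$$v(s)-\langle q\rangle=\langle\hat L-1,\partial v\rangle=O(\|\partial v\|^2).$$
Taylor's theorem then gives, for each action,
$$\hat L-1=\beta\,\partial v/v(s)+O\big((\partial v)^2+\|\partial v\|^2\big).$$

By (A.1), $\|\partial v-\phi'\partial h-\partial D\|=O(j\sigma)$, and in particular $\|\partial v\|=O(\sigma+w)$. Set $b=\beta\phi'/v(s)$ and $\chi=d+j\sigma^2$, which is negligible. Substituting into (A.2), and using $|\partial h|\le j$ on the remainder, gives
$$\Delta^{\hat\pi_\delta}\phi(h)=b\langle\partial D,\partial h\rangle+\big(\theta b\phi'+\tfrac12\phi''\big)\sigma^2+O(jw^2+\chi). \tag{A.7}$$

*An auxiliary policy.* We cancel the first term of (A.7) by tilting once more. Let $\nu$ have density $L=\hat L+b\,\partial h$ at states where this is defined and nonnegative, and let $\nu=\hat\pi_\delta$ elsewhere. This is a policy because $\langle\partial h\rangle=0$. Locally $b$ is bounded and $|\partial h|\le j$, so the first two conditions of (A.4) hold.

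Since $\Delta^{\hat\pi_\delta}v=0$, equations (A.6) and (A.7) give locally
$$\Delta^\nu D=-\Delta^{\hat\pi_\delta}\phi(h)+b\langle\partial h,\partial D\rangle=\frac{\beta\theta(\phi')^2\sigma^2}{\phi\,v}\,D+O(jw^2+\chi).$$
The coefficient of $D$ is nonnegative, so the third condition holds too. By Lemma A.1(b), $D$ vanishes. ∎

**Proof of Proposition 4.4.** Write the coherent values of the two successors as $m(1\pm z)$, with $|z|\le1$. The action values are $m(1\pm\rho z)$, so $v(s)=m(1+\rho^2z^2)$. For $\gamma\ge2$, Bonami's (1970) two-point inequality states that
$$\Big(\frac{(1+z)^\gamma+(1-z)^\gamma}2\Big)^{1/\gamma}\le\sqrt{1+(\gamma-1)z^2}.$$
With $\gamma=1+2\rho^2$, the right side is at most $1+\rho^2z^2$. Hence $v(s)^\gamma\ge\mathbb E_p[v(s')^\gamma\mid s]$, and backward induction gives the claim. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 5.1.** The policy $\nu=\pi_1$ has density $1+\partial h/h$ wherever $h>0$. Let
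$$\chi=\big(\tfrac12\sigma^2-\|\partial h\|^2\big)_++j\sigma^2,$$
and let $\zeta$ be its cut-off at a level $\eta<x$. Lemma A.1(a) with $D=0$ gives $P_\nu(\zeta<T_\eta)\to0$. By (A.2), locally
$$\Delta^\nu\log h=\big(\|\partial h\|^2-\tfrac12\sigma^2\big)/h^2+O(j\sigma^2)\ge-C\chi.$$
Therefore
$$\log h(s_0)-C\epsilon_n\le\mathbb E_\nu\log h(s_\zeta)\le P_\nu\big(h(s_\zeta)\le\eta\big)\log\eta.$$
If $\zeta=T_\eta$ and $h(s_\zeta)>\eta$, the episode has ended in success. So $\limsup_n(1-J(\pi_1))\le\log x/\log\eta$. Let $\eta\to0$. ∎

Theorem 5.2 rests on the following inequality.

**Lemma A.3.** Let $f(y)=y^{1+\alpha}$ with $0<\alpha<1$, and let $\ell$ be its chord over $[y_1,y_2]\subset[0,\infty)$. On this interval,
$$\ell-f\le\tfrac18(y_2-y_1)\big(f'(y_2)-f'(y_1)\big).$$

*Proof.* By continuity we may assume $y_1>0$. At a fixed point of the interval, both sides are integrals of $f''$ against nonnegative kernels. Also, $f''(y)$ is a positive multiple of $\int_0^\infty e^{-zy}z^{-\alpha}\,dz$. It therefore suffices to prove the inequality for exponential functions.

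The inequality is invariant under affine changes of variable, so consider $e^y$ on $[-u,u]$. Its chord has slope $B=\sinh u/u$, and the largest gap is $\cosh u+B\log B-B$. The claimed bound is $Bu^2/2$. After dividing by $B$, we need
$$u\coth u-1+\log(\sinh u/u)\le u^2/2.$$
This is the sum of the standard inequalities $u\coth u-1\le u^2/3$ and $\log(\sinh u/u)\le u^2/6$. ∎

**Proof of Theorem 5.2.** Put $\alpha=1-2\rho^2$ and $v=v^\pi$. At a fixed state, let $q_a$ and $u_a$ be the means of $v(s')$ and $v(s')^\alpha$ after action $a$. We claim that every distribution $\mu$ on actions satisfies
$$\sum_a\mu_aq_au_a\le\Big(\sum_a\mu_aq_a\Big)^{1+\alpha}. \tag{A.8}$$
Taking $\mu=\pi(\cdot|s)$ gives $\Delta^{\mathcal G(\pi)}(v^\alpha)\le0$ where $v(s)>0$. Where $v(s)=0$, this drift is zero. Since $R\le R^\alpha$, the theorem follows.

*Reduction to two actions.* With $\sum_a\mu_aq_a$ held fixed, the left side of (A.8) is linear in $\mu$. Its maximum is attained at a vertex of a hyperplane section of the simplex, and such a vertex uses at most two actions. Call them $+$ and $-$, allowing them to coincide, with transition laws $\tau_\pm$.

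*Reduction to two values.* We use the randomised-response decomposition (Kairouz et al., 2015). The noise condition says that $|\tau_+-\tau_-|\le\rho(\tau_++\tau_-)$. Hence
$$\tilde\tau_\pm=\frac{\tau_++\tau_-}2\pm\frac{\tau_+-\tau_-}{2\rho}$$
are probability measures, and $\tau_\pm=\frac{1\pm\rho}2\tilde\tau_++\frac{1\mp\rho}2\tilde\tau_-$.

Write the mean of $v$ under $\tilde\tau_\pm$ as $y_\pm=\bar y\pm z$, and write $y_\pm^\alpha=\bar u\pm u$. Then $q_\pm=\bar y\pm\rho z$, and Jensen's inequality gives $u_\pm\le\bar u\pm\rho u$. With $m=\rho(\mu_+-\mu_-)$ and $f(y)=y^{1+\alpha}$,
$$\begin{aligned}\sum_a\mu_aq_au_a&\le\bar y\bar u+m(\bar yu+z\bar u)+\rho^2zu\\&=\tfrac{1+m}2f(y_+)+\tfrac{1-m}2f(y_-)-(1-\rho^2)zu.\end{aligned}$$
Since $1+\alpha=2(1-\rho^2)$, the subtracted term equals $\frac18(y_+-y_-)(f'(y_+)-f'(y_-))$. By Lemma A.3, the whole expression is at most $f(\bar y+mz)$. This is the right side of (A.8). ∎

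To pass from one round to the next, we track how strongly a policy tilts the prior. Let $g$ be continuous. A weight $u(s,a)$ has *gain* $g$ if $\log u$ is locally bounded and
$$\operatorname{Var}_{a\sim p}\big(\log u-g(h)\partial h\big)$$
is negligible. A policy has gain $g$ if it is locally proportional to $pu$ for such a weight. Gains add when weights are multiplied, and scale when weights are raised to a power.

**Lemma A.4 (Gains).**

(a) If a policy has gain $g$, then locally $c\le L\le C$, and $\|L-1-g(h)\partial h\|^2$ is negligible.

(b) Suppose that $\pi$ has locally bounded density, that $v^\pi\ge h$, and that $D=v^\pi-\phi(h)$ vanishes for a smooth positive $\phi$. Then $q^\pi$ has gain $\phi'/\phi$.

*Proof.* (a) The map $S(\ell)=e^\ell/\langle e^\ell\rangle$ ignores additive constants and is Lipschitz in $\|\cdot\|$ on uniformly bounded sets. We have $L=S(\log u)$ and $\|S(g\,\partial h)-1-g\,\partial h\|=O(j\sigma)$. Both claims follow.

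(b) Put $q=q^\pi$ and $\bar q=\langle q\rangle$. Locally $q\in[\eta/2,1]$. By (A.1), $\|q-\bar q-\phi'\partial h\|=O(w+j\sigma)$, and so
$$\|\log q-\log\bar q-\phi'\partial h/\bar q\|=O(w+j\sigma).$$
Also $v^\pi(s)-\bar q=\langle L-1,\partial v^\pi\rangle=O(\sigma+w)$, which gives $|\bar q-\phi(h)|=O(|D|+\sigma+w)$. The variance of $\log q-(\phi'/\phi)\partial h$ is therefore $O(w^2+j\sigma^2+D^2\sigma^2)$. Each term is negligible. ∎

**Proof of Theorem 5.3.** Let $\phi_k=\Psi^{\circ k}$ and $g_k=\sum_{i<k}\phi_i'/\phi_i$. These are smooth on $[\lambda,1]\setminus\{0\}$. The derivative $\phi_{k+1}'$ is a constant multiple of $\phi_k^{-2\theta}\phi_k'$, so
$$\phi_k''+2\theta g_k\phi_k'=0. \tag{A.9}$$
We prove by induction that $\pi_k$ has gain $g_k$ and that $D_k=v^{\pi_k}-\phi_k(h)$ vanishes. For $k=0$, both $g_0$ and $D_0$ are zero.

Assume the claim for all $i<k$. Locally $\pi_k\propto p\prod_{i<k}q^{\pi_i}$, so (3.1) and Lemma A.4 show that $\pi_k$ has gain $g_k$. Put $r=\|L-1-g_k(h)\partial h\|$. Then
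$$\chi=d+j\sigma^2+\sigma r+r^2$$
is negligible. Locally $L\ge c$ and $\|L-1\|^2=O(\sigma^2+\chi)$. By (A.2) and (A.9),
$$\Delta^{\pi_k}D_k=-\Delta^{\pi_k}\phi_k(h)=O(\chi).$$
Thus (A.4) holds with $\nu=\pi_k$.

Since $\Psi$ fixes $\lambda$ and $1$, we have $D_k=0$ at terminal states. If $\lambda>0$, take $\omega$ to be the indicator of $[\lambda,1]$. If $\lambda=0$, Theorem 5.2 gives
$$|D_k|\le h^{(1-2\rho^2)^k}+h^{(1-2\theta)^k},\qquad\rho=\frac{K-1}{K+1}.$$
By Lemma A.1(b), $D_k$ vanishes. ∎

**Proof of Proposition 5.4.** Sufficiency is Theorem 5.3. For necessity, put $\alpha=1-2\rho^2$, and put $z=j/h\le1$ at states with $h>0$. Under $\pi_1$, the value $h$ moves to $h(1\pm z)$ with probabilities $(1\pm\rho^2z)/2$. The binomial series gives
$$\Delta^{\pi_1}(h^\alpha)=-h^\alpha\sum_{i\ge2}\binom{\alpha}{2i-1}\frac{(1+\alpha)(i-1)}{2i}z^{2i}\le-c_\alpha j^4$$
for some $c_\alpha>0$, since these binomial coefficients are positive. Where $h=0$, both sides are zero. Summing over time,
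$$J(p)^\alpha-J(\pi_1)\ge c_\alpha\,\mathbb E_{\pi_1}\sum_tj(s_t)^4.$$
So if $J(\pi_1)\to x^\alpha$, then $P_{\pi_1}(\max_tj>\xi)\to0$ for every $\xi>0$.

Before $T_\eta$, the density of $\pi_1$ satisfies $L\ge1-\rho$ and $\|L-1\|\le\sigma/\eta$. By (A.3), $P_p(\max_{t<T_\eta}j>\xi)\to0$. If $T_\eta<T$, the martingale $h$ later exceeds $\xi$ with conditional probability at most $\eta/\xi$. Since $j\le h$, letting $\eta\to0$ proves (G1). ∎

### A.4 Proofs for Section 5.1

**Proof of Theorem 5.5.** First, two policies $\nu,\nu'$ with the same gain $g$ satisfy $\nu\sim\nu'$. By Lemma A.4(a),
$$\chi=\|L-1-g(h)\partial h\|^2+\|L'-1-g(h)\partial h\|^2$$
is negligible. At its cut-off $\zeta$, (A.3) bounds the relative entropy of the stopped laws by $C\epsilon_n$. Lemma A.1(a) with $D=0$ shows that $\zeta=T_\eta$ with probability tending to $1$ under both policies. Pinsker's inequality gives $\nu\sim\nu'$.

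It remains to compare gains. Lemma A.4(b) with $\pi=p$ and $\phi(y)=y$ shows that $p_\delta$ has gain $1/(\delta y)$.

The proof of Theorem 4.3 shows that $v^{\hat\pi_\delta}-h^{1/\gamma}$ vanishes. By Lemma A.4(b), $\hat\pi_\delta$ has gain
$$\frac1{\delta\gamma y}=\frac1{(\delta+2\theta)y}.$$

Finally, the proof of Theorem 5.3 shows that $\pi_k$ has gain
$$\frac1y\sum_{i<k}(1-2\theta)^i=\frac1{(\delta_k+2\theta)y}.$$
This proves both equivalences. ∎

**Proof of Corollary 5.6.** The coherent limit is $x^{\delta/(\delta+2\theta)}<1$. For $\theta\ge1/2$, the naive limit is $1$. In the other case it is $x^{1-2\theta}$, and $1-2\theta<\delta/(\delta+2\theta)$ is equivalent to $\delta>1-2\theta$. ∎
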